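# An Approximation Scheme for MRE Inference with Independent Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) explains evidence in a Bayesian network by the partial instantiation of the target variables with the largest Generalized Bayes Factor (GBF). Published algorithms either search an exponential space or give no guarantee on their answer. This paper gives a randomized approximation scheme for networks whose targets are mutually independent a priori, as faults are in many diagnostic models. Given a maximum-likelihood instantiation of the targets, it finds an explanation within a factor $1-\varepsilon$ of optimal using polynomially many posterior-probability queries, for every fixed $\varepsilon>0$. The likelihood is arbitrary, faults may be arbitrarily rare, and the best explanation may have any size. We also prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running time cannot be made polynomial in $1/\varepsilon$. Under the same assumption, dependent targets admit no constant-factor approximation in polynomial time, even in trees whose target blankets are single variables.

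## 1. Introduction

Bayesian networks are often used to find out why some observations occurred. A useful answer names the variables that matter and leaves out the others. Most Relevant Explanation (MRE) does so by maximizing the Generalized Bayes Factor (GBF) over all partial instantiations of a set of targets (Yuan & Lu, 2007; Yuan, Lim, & Lu, 2011b). With $n$ targets of $d$ states each, there are $(d+1)^n-1$ candidates.

Local search and Markov chain Monte Carlo methods explore this space quickly, but their answers carry no guarantee (Yuan, Lim, & Littman, 2011a). Zhu and Yuan (2016) addressed this with exact branch-and-bound algorithms based on target blankets. They solved problems with up to 25 targets, and their search remains exponential. Their work leaves a basic question open. If ordinary inference in a network is affordable, can a provably good explanation be found without an exponential search?

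This paper answers the question positively for targets that are mutually independent before the evidence is observed. That is a common assumption in model-based diagnosis (de Kleer & Williams, 1987) and in medical networks such as QMR-DT (Shwe et al., 1991). Given a maximum-likelihood instantiation of the targets, our randomized algorithm finds an explanation whose score is at least $1-\varepsilon$ times the optimum. Its time and number of inference calls are $(nd)^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size (Theorem 3).

The main difficulty comes from rare faults. The best explanation may declare a large set of components healthy, although no single declaration changes the score by much. Such a set cannot be enumerated, and a few posterior samples do not reveal it.

We use two ideas. First, suppose that the evidence removes almost all doubt about the best explanation. A greedy pass then confines the search to a region where it reduces to submodular minimization. Second, suppose that the evidence confirms the explanation only moderately. We then locate it by recombining pairs of posterior samples and changing one target at a time, and refine the result by solving knapsack problems. In the remaining cases, a full instantiation or a single variable is nearly optimal.

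We also show that independence is essential. With dependent targets, constant-factor approximation is NP-hard even when the network is a tree and each target blanket contains one variable. A single hidden binary cause already makes the problem as hard to approximate within a constant as Minimum $k$-Union.

Section 2 reviews MRE and earlier work. Sections 3 and 4 develop the two searches, and Section 5 combines them. Section 6 proves the hardness results, and Section 7 concludes.

## 2. Background

This section fixes the notation and the computational model, and reviews related methods.

### 2.1 Most Relevant Explanation

Let $X_1,\dots,X_n$ be the targets, each with at most $d$ states, and let $\mathbf e$ be evidence of positive probability. We write $p$ for the prior and $q(\cdot)=p(\cdot\mid\mathbf e)$ for the posterior.

A *literal* $\alpha$ is a statement $X_j=a$, and $\bar\alpha$ is its negation. A partial instantiation $\mathbf x$ is a set of literals on distinct targets. It also denotes the event that all these literals hold, and $\bar{\mathbf x}$ denotes the complementary event. The operations $\cup$, $\cap$ and $\setminus$ act on the sets of literals. Commas denote conjunctions of events.

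**Definition 1.** *An* explanation *is a partial instantiation $\mathbf x$ with $0<p(\mathbf x)<1$. Its score is*

$$GBF(\mathbf x)=\frac{p(\mathbf e\mid\mathbf x)}{p(\mathbf e\mid\bar{\mathbf x})}=\frac{q(\mathbf x)}{1-q(\mathbf x)}\cdot\frac{1-p(\mathbf x)}{p(\mathbf x)}.\tag{1}$$

*MRE asks for an explanation with the maximum score, $OPT$. An explanation is* $\varepsilon$-optimal *if its score is at least $(1-\varepsilon)OPT$.*

The belief update ratios of an explanation and of its complement are

$$r(\mathbf x)=\frac{q(\mathbf x)}{p(\mathbf x)},\qquad \rho(\mathbf x)=\frac{1-q(\mathbf x)}{1-p(\mathbf x)}.$$

Thus $GBF=r/\rho$. A small $\rho(\mathbf x)$ means that the evidence removes most of the doubt about $\mathbf x$.

Let $\mathbf m^*$ maximize the likelihood $p(\mathbf e\mid\mathbf m)$ over the full instantiations with positive prior. Put $R=r(\mathbf m^*)$. Then $R\ge1$, and every event $A$ on the targets satisfies

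$$q(A)\le R\,p(A).\tag{2}$$

If some explanation has posterior 1, then so does an explanation consisting of one literal, and its score is infinite. Our algorithm examines every single literal, so we may assume that all explanations have posterior less than 1.

Fix an optimal explanation $\mathbf x^*$, and write $p^*=p(\mathbf x^*)$, $q^*=q(\mathbf x^*)$, $\rho^*=\rho(\mathbf x^*)$ and $v^*=1-p^*$. Note that $1-q^*=\rho^*v^*$.

**Lemma 1.** *Every explanation satisfies $GBF(\mathbf x)\le R/(1-q(\mathbf x))$. Moreover, $GBF(\mathbf m^*)\ge R$ and*

$$R\,p^*\le q^*/\rho^*.\tag{3}$$

*Proof.* The first claim follows from Equations 1 and 2. Since $R\ge1$, we have $\rho(\mathbf m^*)\le1$, which gives the second. Hence $R\le OPT=q^*/(p^*\rho^*)$. □

### 2.2 Independent Targets and Inference Calls

The targets are *independent* if $p(\mathbf m)=\prod_jp_j(m_j)$ for every full instantiation $\mathbf m$. This holds, for example, when all targets are root nodes. Their posterior may still have arbitrary dependencies. Sections 3–5 assume independence. There we discard states of prior zero and targets with only one remaining state, so every nonempty partial instantiation is an explanation.

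An *inference call* returns $p(\mathbf x)$ and $q(\mathbf x)$ for a given partial instantiation. The network parameters are rational. Running times count an inference call, or a random choice with given rational probabilities, as one step. A posterior sample of all the targets can be drawn with at most $nd$ calls, one target at a time.

### 2.3 Existing Methods for Solving MRE

Yuan et al. (2011a) proved that MRE is NP-hard and developed local search and sampling heuristics. Zhu and Yuan (2015) proposed a hierarchical beam search. The exact algorithms of Zhu and Yuan (2016) partition the evidence into groups $\mathbf E_i$. Each group has a *target blanket* $TB(\mathbf E_i)$, a minimal set of targets that d-separates it from the other targets and evidence. This gives

$$p(\mathbf e\mid\mathbf m)=\prod_ip(\mathbf e_i\mid\mathbf m_{TB(\mathbf E_i)}).\tag{4}$$

They bound $r$ by maximizing the factors separately, and then convert this into a bound on GBF. The first claim of Lemma 1 is a simple form of that conversion. We know of no published MRE algorithm that guarantees an approximation ratio with polynomially many inference calls.

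For the related MAP problem, de Campos (2011) gave a fully polynomial approximation scheme when both the treewidth and the number of states are bounded. Our scheme uses the network only through inference calls and $\mathbf m^*$.

### 2.4 Related Techniques

A set function $f$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. We use the theorem that a rational-valued submodular function can be minimized in polynomial time with polynomially many evaluations (Schrijver, 2000; Iwata, Fleischer, & Fujishige, 2001). The nesting of parametric minimizers in Section 3.2 goes back to Topkis (1978), and the method for listing them to Eisner and Severance (1976).

The recombination in Section 4.1 is the uniform crossover of genetic algorithms (Syswerda, 1989). Section 4.2 adapts the sampling and block-by-block replacement used for dense optimization problems (Arora, Karger, & Karpinski, 1999; Goldreich, Goldwasser, & Ron, 1998).

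Fitting a conjunction under a product distribution is also studied in agnostic learning (Blais, O'Donnell, & Wimmer, 2010). There the error is additive under the prior, and the output need not be a conjunction. Here it must be one, and its prior may be exponentially small.

## 3. A Submodular Search for Strongly Confirmed Explanations

In this section we fix $0<\eta\le1/10$ and assume that

$$\rho^*\le(\eta/32)^4.\tag{5}$$

Let $\theta$ be the power of two with $\theta^2/4<\rho^*\le\theta^2$. Equations 3 and 5, together with $\ln u\le\sqrt u$, give

$$\theta\le\frac1{18},\qquad 16\,\theta\ln\frac2\theta\le\eta,\qquad 1-q^*\le\theta^2v^*,\qquad R\,p^*\le\frac4{\theta^2}.\tag{6}$$

### 3.1 Collecting Candidate Literals

The procedure Collect($\theta$) starts with $\mathbf t=\emptyset$. It repeatedly adds any literal $\alpha$, on a target not yet in $\mathbf t$, that satisfies

$$q(\bar\alpha\mid\mathbf t)\le\theta\,p(\bar\alpha).\tag{7}$$

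It stops when no such literal remains. We show that the resulting set is very probable and contains almost all of $\mathbf x^*$.

**Lemma 2.** *The output $\mathbf t$ is consistent with $\mathbf x^*$, and $q(\mathbf t)\ge1-\eta$.*

*Proof.* We use induction on the steps. Each step multiplies $q(\mathbf t)$ by at least $1-\theta$, so the new set satisfies $q(\mathbf t)\ge1/4$. Hence $q(\mathbf t,\mathbf x^*)\ge1/4-\theta^2\ge1/8$, which proves consistency.

Let $c=\sum_{\alpha\in\mathbf t\setminus\mathbf x^*}p(\bar\alpha)$. By Equation 2 and independence,

$$\frac18\le q(\mathbf t\cup\mathbf x^*)\le R\,p^*e^{-c}\le\frac{4e^{-c}}{\theta^2}.$$

Thus $c\le\ln(32/\theta^2)$.

Adding $\alpha$ to an earlier set $\mathbf t'$ removes the event $(\mathbf t',\bar\alpha)$, and the removed events are disjoint. Those with $\alpha\in\mathbf x^*$ all contradict $\mathbf x^*$, so their total posterior is at most $\theta^2$. Each of the others has posterior at most $\theta p(\bar\alpha)$. Therefore

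$$1-q(\mathbf t)\le\theta^2+\theta\ln(32/\theta^2)\le4\theta\ln(2/\theta)\le\eta.\qquad\square$$

**Lemma 3.** *Let $\mathbf b=\mathbf x^*\setminus\mathbf t$ and $b=\sum_{\alpha\in\mathbf b}p(\bar\alpha)$. Then $b\le\eta v^*$.*

*Proof.* Let $N$ count the literals of $\mathbf b$ that are false. By consistency, these literals concern targets outside $\mathbf t$, so each of them violates Equation 7. Using $q(\mathbf t)\ge1/2$, we obtain

$$\mathbb E_q[N\mid\mathbf t]\ge\theta b,\qquad q(N\ge1\mid\mathbf t)\le2\theta^2v^*.\tag{8}$$

Each $\alpha\in\mathbf b$ also satisfies $\theta p(\bar\alpha)<q(\bar\alpha\mid\mathbf t)\le2\theta^2$. Hence $p(\bar\alpha)\le1/2$, and $p(\mathbf b)\ge e^{-2b}$.

Since $p(\mathbf t)\le p(\mathbf t\cap\mathbf x^*)=p^*/p(\mathbf b)$, the density of $q(\cdot\mid\mathbf t)$ with respect to $p(\cdot\mid\mathbf t)$ is at most

$$\frac{R\,p(\mathbf t)}{q(\mathbf t)}\le\frac{8e^{2b}}{\theta^2}.\tag{9}$$

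Under $p(\cdot\mid\mathbf t)$, the count $N$ is a sum of independent indicators with total mean $b$. Consequently,

$$\mathbb E_p[e^N-1\mid\mathbf t]\le e^{2b}-1\le2be^{2b}.\tag{10}$$

For every real $k\ge0$, we have $N\le k\,\mathbf 1[N\ge1]+e^{-k}(e^N-1)$. Take expectations under $q(\cdot\mid\mathbf t)$, with $k=4b+4\ln(2/\theta)$. Equations 8–10 give

$$\theta b\le2\theta^2v^*k+\frac{16\,b\,e^{4b-k}}{\theta^2}\le9\theta^2b+8\theta^2v^*\ln\frac2\theta.$$

As $\theta\le1/18$, it follows that $b\le16\,\theta v^*\ln(2/\theta)\le\eta v^*$. □

### 3.2 Selecting a Subset

The set $\mathbf t$ may still contain literals that reduce the score considerably. For $\mathbf s\subseteq\mathbf t$, let $f(\mathbf s)=1-q(\mathbf s)$. This is the posterior of the union of the events $\bar\alpha$ with $\alpha\in\mathbf s$, so $f$ is submodular. For nonempty $\mathbf s$, define

$$\Phi(\mathbf s)=\frac{1/p(\mathbf s)-1}{f(\mathbf s)}=\frac{GBF(\mathbf s)}{q(\mathbf s)}.$$

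**Lemma 4.** *For nonempty $\mathbf t$, a nonempty subset whose value of $\Phi$ is at least $1-\eta$ times the maximum can be found in polynomial time with polynomially many inference calls.*

*Proof.* Choose positive rational approximations $w_\alpha$ of $-\ln p(\alpha)$ from below, and let $w(\mathbf s)=\sum_{\alpha\in\mathbf s}w_\alpha$. Polynomially many bits suffice to ensure that, for all $\mathbf s$,

$$(1-\eta)\left(\frac1{p(\mathbf s)}-1\right)\le e^{w(\mathbf s)}-1\le\frac1{p(\mathbf s)}-1.$$

Indeed, the derivative of $\ln(e^w-1)$ with respect to $\ln w$ is at most $1+w$. It is therefore enough to maximize $(e^{w(\mathbf s)}-1)/f(\mathbf s)$ exactly.

Let $\mathbf s_0$ attain the maximum $K$, and put $\lambda_0=e^{w(\mathbf s_0)}/K$. For every $\mathbf s$, including the empty set, convexity gives

$$f(\mathbf s)\ge\frac{e^{w(\mathbf s)}-1}{K}\ge f(\mathbf s_0)+\lambda_0\big(w(\mathbf s)-w(\mathbf s_0)\big).$$

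The second inequality is strict unless $w(\mathbf s)=w(\mathbf s_0)$. So every minimizer of $f-\lambda_0w$ has the same values of $w$ and $f$ as $\mathbf s_0$. In particular, $\mathbf s_0$ defines a linear piece of the function $\lambda\mapsto\min_{\mathbf s}(f(\mathbf s)-\lambda w(\mathbf s))$.

Let $\mathbf s$ and $\mathbf s'$ be minimizers at $\lambda<\lambda'$. Compare them with $\mathbf s\cap\mathbf s'$ and $\mathbf s\cup\mathbf s'$, respectively. Adding the two inequalities and using submodularity gives $(\lambda'-\lambda)w(\mathbf s\setminus\mathbf s')\le0$. Thus $\mathbf s\subseteq\mathbf s'$, and there are at most $n+1$ pieces.

To list them, start with the lines of $\emptyset$ and $\mathbf t$, and minimize $f-\lambda w$ at their intersection. If a lower line is found, recurse on both sides. This takes $O(n)$ submodular minimizations. Return the nonempty set found with the largest $\Phi$. □

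The value of $\theta$ is unknown. The procedure SubmodularSearch($\eta$) therefore tries $\theta=1/2,1/4,\dots$ as long as $\theta^2\ge\min_\alpha q(\bar\alpha)$. For each value it runs Collect and, if the result is nonempty, applies Lemma 4.

**Theorem 1.** *For independent targets, SubmodularSearch($\eta$) takes polynomial time and polynomially many inference calls. If Equation 5 holds, one of its outputs is $3\eta$-optimal.*

*Proof.* The number of values tried is polynomial in the input size. They include the correct $\theta$, because $\theta^2\ge\rho^*\ge1-q^*\ge\min_\alpha q(\bar\alpha)$.

For that value, let $\mathbf s=\mathbf x^*\cap\mathbf t$. By Lemma 3,

$$\frac1{p(\mathbf s)}-1=\frac{p(\mathbf b)}{p^*}-1\ge\frac{v^*-b}{p^*}\ge(1-\eta)\left(\frac1{p^*}-1\right).$$

So $\mathbf s$ is nonempty. Since $f(\mathbf s)\le1-q^*$, we have $\Phi(\mathbf s)\ge(1-\eta)OPT$. The set returned by Lemma 4 therefore has $\Phi\ge(1-\eta)^2OPT$. By Lemma 2 its posterior is at least $1-\eta$, so its score is at least $(1-\eta)^3OPT$. □

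## 4. A Sampling Search for Dense Explanations

When $\rho^*$ is not small, Equation 3 shows that the likelihood of $\mathbf x^*$ is comparable to the maximum likelihood. This section exploits that property.

**Definition 2.** *For $0<\delta\le1/2$, an explanation $\mathbf x$ is* $\delta$-dense *if $q(\mathbf x)\ge\delta$ and $r(\mathbf x)\ge\delta R$.*

Fix a $\delta$-dense explanation $\mathbf x$, unknown to the algorithm. It satisfies

$$\delta\le R\,p(\mathbf x)\le1/\delta.\tag{11}$$

The normalized likelihood $L(\mathbf m)=r(\mathbf m)/R$ lies in $[0,1]$ and costs one inference call. We use the parameters

$$\beta=\frac{\delta^2}{6},\qquad\tau=\frac{\beta^3\delta^2}{2},\qquad\Lambda=\frac3{\tau\delta^3},\qquad\sigma=\frac{\beta\delta}{28\Lambda}.$$

### 4.1 Locating an Explanation by Crossover

A *crossover* of two full instantiations chooses a uniformly random set $J\subseteq\{1,\dots,n\}$. It copies the first instantiation on $J$ and the second on the complement $J^c$. Let $\mathbf m^{j\to a}$ denote $\mathbf m$ with $X_j$ reset to $a$.

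Write $P=p(\cdot\mid\mathbf x)$ and $Q=q(\cdot\mid\mathbf x)$. The distribution $P$ is a product of marginals $P_j$, which are point masses for the targets in $\mathbf x$.

**Definition 3.** *The* crossover score *$h(j,a)$ is the expectation of $L(\mathbf m^{j\to a})$, where $\mathbf m$ is a crossover of two independent samples from $Q$.*

A single sample would not serve our purpose. If the evidence reports the parity of some binary targets, flipping one of them in a posterior sample always gives likelihood zero, even when $\mathbf x$ leaves that target free.

Let $g$ be the density of $Q$ with respect to $P$, and let $g_J$ be the corresponding density of their marginals on $J$. On the support of $P$, we have $g(\mathbf m)=r(\mathbf m)/r(\mathbf x)\le L(\mathbf m)/\delta$. Hence $g_J\le1/\delta$. Since $P$ is a product and $X_j$ is overwritten,

$$h(j,a)=\mathbb E_J\,\mathbb E_{\mathbf m\sim P}\Big[g_{J\setminus\{j\}}(\mathbf m)\,g_{J^c\setminus\{j\}}(\mathbf m)\,L(\mathbf m^{j\to a})\Big].\tag{12}$$

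The next lemma shows that all low-scoring states can be discarded together, at a loss that does not depend on $n$.

**Lemma 5.** *With probability at least $1-5\beta$, a sample $\mathbf m\sim Q$ satisfies $h(j,m_j)\ge\tau$ for every $j$.*

*Proof.* Let $Z$ be the set of pairs $(j,a)$ with $P_j(a)>0$ and $h(j,a)<\tau$. Give each pair the weight $P_j(a)$.

First consider any $Z'\subseteq Z$ of total weight at most $2/\delta$. Let $H$ be the event that $(j,m_j)\in Z'$ for some $j$. On $H$, let $i=i(\mathbf m)$ be the least such index. We claim that $Q(H)\le5\beta$.

Draw $\mathbf m\sim Q$ and $J$ independently. By the definition of a density, $\Pr[g_J(\mathbf m)<\beta]\le\beta$. For fixed $\mathbf m\in H$, each of the sets $J\setminus\{i\}$ and $J^c\setminus\{i\}$ takes any given value with at most twice the probability that $J$ does. Therefore

$$\Pr\Big[H,\ \min\big(g_{J\setminus\{i\}}(\mathbf m),\,g_{J^c\setminus\{i\}}(\mathbf m)\big)<\beta\Big]\le4\beta.$$

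On the rest of $H$, the product of these two densities is at least $\beta^2$. The probability of that part is thus at most

$$\frac1{\beta^2}\sum_{(j,a)\in Z'}\mathbb E_J\,\mathbb E_{\mathbf m\sim P}\Big[\mathbf 1[m_j=a]\;g\;g_{J\setminus\{j\}}\;g_{J^c\setminus\{j\}}\Big]\le\frac1{\beta^2\delta}\sum_{(j,a)\in Z'}P_j(a)\,h(j,a).$$

Here we used $g\le L/\delta$ and Equation 12. The right side is at most $2\tau/(\beta^2\delta^2)=\beta$, which proves the claim.

Now suppose that $Z$ has weight greater than $2/\delta$. Each pair weighs at most 1, so some $Z'\subseteq Z$ has weight in $(2/\delta-1,\,2/\delta]$. For this set, independence gives $P(\bar H)\le e^{1-2/\delta}\le\delta/2$. Since $g\le1/\delta$, we obtain $Q(H)\ge1/2>5\beta$, a contradiction. So the claim applies to $Z$ itself. □

Conversely, the high-scoring states that contradict $\mathbf x$ have bounded total prior odds.

**Lemma 6.** *Summing over the targets $X_j$ in $\mathbf x$ and their states $a\ne x_j$, we have*

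$$\sum_{j,a}\frac{p_j(a)}{p_j(x_j)}\,h(j,a)\le\delta^{-3}.$$

*Proof.* Equation 12 and $g_J\le1/\delta$ give

$$h(j,a)\le\frac{q(\mathbf x^{j\to a})}{\delta^2R\,p(\mathbf x^{j\to a})}.$$

Substitute $p(\mathbf x^{j\to a})=p(\mathbf x)p_j(a)/p_j(x_j)$ and apply Equation 11. Each term of the sum is then at most $q(\mathbf x^{j\to a})/\delta^3$. The events $\mathbf x^{j\to a}$ are disjoint, so their posteriors sum to at most 1. □

The procedure Locate draws $N_1=\lceil5\tau^{-2}\ln(4nd)\rceil$ pairs of samples from $q$ and forms one crossover $\mathbf m$ of each pair. Let $D_j$ contain the states $a$ for which the average of $L(\mathbf m^{j\to a})$ is at least $2\tau/3$. The procedure returns the event $D$ that $X_j\in D_j$ for all $j$.

**Lemma 7.** *With probability at least $\delta^{2N_1}/2$,*

$$q(\mathbf x,D)\ge q(\mathbf x)-5\beta\qquad\text{and}\qquad p(\mathbf x\mid D)\ge e^{-\Lambda}.\tag{13}$$

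*Proof.* All the samples satisfy $\mathbf x$ with probability at least $\delta^{2N_1}$. Given this, they are independent samples from $Q$. By Hoeffding's inequality, all the averages are then within $\tau/3$ of their crossover scores with probability at least $1/2$.

In that event, every state of score at least $\tau$ is kept, and every kept state has score at least $\tau/3$. Lemma 5 gives $Q(D)\ge1-5\beta>0$. This proves the first inequality and shows that $x_j\in D_j$ for every target in $\mathbf x$. By Lemma 6,

$$\frac1{p(\mathbf x\mid D)}=\prod_{X_j\text{ in }\mathbf x}\Bigg(1+\sum_{a\in D_j\setminus\{x_j\}}\frac{p_j(a)}{p_j(x_j)}\Bigg)\le\exp\left(\frac3{\tau\delta^3}\right)=e^{\Lambda}.\qquad\square$$

### 4.2 Refining the Explanation

Assume Equation 13, and let $\pi=p(\cdot\mid D)$. This is a known product distribution. Put $v_\alpha=\pi(\bar\alpha)$, and call $\alpha$ *light* if $v_\alpha\le\sigma$. Each target has at most one light literal.

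Equation 13 implies $\sum_{\alpha\in\mathbf x}v_\alpha\le\Lambda$. Hence at most $\Lambda/\sigma$ literals of $\mathbf x$ are not light.

Scan the targets in order, and close an interval whenever the light literals of $\mathbf x$ in it reach a total $v_\alpha$ of at least $\sigma$. This partitions the targets into at most $2\Lambda/\sigma$ intervals, each with total at most $2\sigma$.

The procedure Refine guesses the non-light literals and the interval endpoints uniformly at random. It initializes $\mathbf u$ to the guessed literals and processes the intervals in order. The *candidates* of an interval are the light literals on those of its targets that are not yet in $\mathbf u$. Each interval takes three steps.

- **Step 1:** Draw $N_2=\lceil\sigma^{-2}\ln(4n)\rceil$ samples from $\pi(\cdot\mid\mathbf u)$. Separately for each candidate $\alpha$ with $v_\alpha>0$, redraw its target in every sample from $\pi(\cdot\mid\bar\alpha)$. Let $\hat\ell_\alpha$ be the resulting average of $L$.
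- **Step 2:** Give $\alpha$ the price $v_\alpha(\hat\ell_\alpha+\sigma)$, rounded up to a multiple of $\sigma^2/n$. The price is zero if $v_\alpha=0$. Guess a budget uniformly among the multiples of $\sigma^2/n$ in $[0,1]$.
- **Step 3:** Among the sets $\mathbf s$ of candidates whose total price is within the budget, find one that minimizes $p(\mathbf s)$. Add it to $\mathbf u$.

Step 3 is a knapsack problem with at most $n/\sigma^2$ units of budget. Since $p(\mathbf s)$ is a product, the usual dynamic program solves it exactly in polynomial time.

**Lemma 8.** *If Equation 13 holds, then with probability $(nd)^{-\mathrm{poly}(1/\delta)}$ the final $\mathbf u$ satisfies $p(\mathbf u)\le p(\mathbf x)$ and $q(\mathbf u,D)\ge q(\mathbf x,D)-\beta$.*

*Proof.* The initial guesses are correct with probability $(nd)^{-O(\Lambda/\sigma)}$. Assume that they are. Define the *hybrid* to be $\mathbf u$ together with the light literals of $\mathbf x$ in the unprocessed intervals. It starts as $\mathbf x$ and ends as the output. We maintain the invariant that its prior is at most $p(\mathbf x)$.

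Consider one interval. Write the hybrid as $\mathbf y\cup\mathbf s^*$, where $\mathbf s^*$ consists of the light literals of $\mathbf x$ in this interval and $\mathbf y$ is the rest. Let $C=R\,p(\mathbf y,D)$. Since $\pi(\mathbf s^*)\ge1-2\sigma\ge1/2$, the invariant and Equation 11 give

$$C\le2R\,p(\mathbf y\cup\mathbf s^*)\le2/\delta.$$

For a candidate $\alpha$, let $\ell_\alpha=\mathbb E_\pi[L\mid\mathbf y,\bar\alpha]$, with $\ell_\alpha=0$ if $v_\alpha=0$. For distinct candidates $\alpha$ and $\alpha'$, independence gives

$$q(\mathbf y,D,\bar\alpha)=Cv_\alpha\ell_\alpha,\qquad q(\mathbf y,D,\bar\alpha,\bar\alpha')\le Cv_\alpha v_{\alpha'}.$$

By the union bound, every set $\mathbf s$ of candidates satisfies

$$q(\mathbf y\cup\mathbf s,D)\ge q(\mathbf y,D)-C\sum_{\alpha\in\mathbf s}v_\alpha\ell_\alpha.\tag{14}$$

By Bonferroni's inequality and $\sum_{\alpha\in\mathbf s^*}v_\alpha\le2\sigma$,

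$$q(\mathbf y\cup\mathbf s^*,D)\le q(\mathbf y,D)-C\sum_{\alpha\in\mathbf s^*}v_\alpha\ell_\alpha+2C\sigma^2.\tag{15}$$

All the samples of Step 1 satisfy $\mathbf y$ with probability at least $e^{-\Lambda N_2}$, because $\mathbf y\setminus\mathbf u\subseteq\mathbf x$. Given this, Hoeffding's inequality shows that, with probability at least $1/2$, all the estimates satisfy $|\hat\ell_\alpha-\ell_\alpha|\le\sigma$.

In that event, every candidate has price at least $v_\alpha\ell_\alpha$. The total price of $\mathbf s^*$ is at most $\sum_{\alpha\in\mathbf s^*}v_\alpha\ell_\alpha+5\sigma^2\le1$. The guessed budget equals this total price with probability at least $1/(1+n/\sigma^2)$. Step 3 then returns a set with

$$p(\mathbf s)\le p(\mathbf s^*),\qquad\sum_{\alpha\in\mathbf s}v_\alpha\ell_\alpha\le\sum_{\alpha\in\mathbf s^*}v_\alpha\ell_\alpha+5\sigma^2.$$

The first inequality preserves the invariant. The second, with Equations 14 and 15, shows that $q(\text{hybrid},D)$ falls by at most $7C\sigma^2\le14\sigma^2/\delta$.

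Over all intervals, the loss is at most $28\sigma\Lambda/\delta=\beta$. There are $\mathrm{poly}(1/\delta)$ intervals. Each succeeds with probability $(nd)^{-\mathrm{poly}(1/\delta)}$, given that the earlier ones did. □

The procedure SamplingSearch($\delta$) runs Locate and then Refine. It abandons the run if it would have to condition on an impossible event. Since $6\beta=\delta^2$, Lemmas 7 and 8 give the following theorem.

**Theorem 2.** *For independent targets, one run of SamplingSearch($\delta$), given $\mathbf m^*$, takes time and inference calls polynomial in the input size and $1/\delta$. For every $\delta$-dense explanation $\mathbf x$, with probability $(nd)^{-\mathrm{poly}(1/\delta)}$ it returns an explanation $\mathbf u$ such that*

$$p(\mathbf u)\le p(\mathbf x)\qquad\text{and}\qquad q(\mathbf u)\ge q(\mathbf x)-\delta^2.$$

## 5. The Approximation Scheme

Algorithm 1 combines the two searches with two simple kinds of candidates.

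**Algorithm 1** Approximating MRE with Independent Targets

**Input:** a network with independent targets; evidence $\mathbf e$; a maximum-likelihood instantiation $\mathbf m^*$; a rational $\varepsilon\in(0,1/2]$.

**Output:** an explanation.

1. Set $\eta=\varepsilon/5$, $\gamma=(\eta/32)^4$ and $\delta=\eta\gamma^3$.
2. Form a list containing $\mathbf m^*$ and all single literals. If one has infinite score, return it.
3. Add the outputs of SubmodularSearch($\eta$).
4. Run SamplingSearch($\delta$) independently $\lceil5/\xi\rceil$ times, where $\xi$ is the lower bound on the success probability in Theorem 2. Add its nonempty outputs.
5. Return the explanation in the list with the largest GBF.

**Theorem 3 (Main theorem).** *Let a Bayesian network have $n$ targets that are mutually independent a priori, each with at most $d$ states. Given a maximum-likelihood instantiation of the targets, Algorithm 1 returns an $\varepsilon$-optimal explanation with probability at least $0.99$. Its time and number of inference calls are $(nd)^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size.*

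*Proof.* The cost follows from Theorems 1 and 2. For the guarantee, we distinguish four cases.

**Case 1: $q^*<\eta$.** Lemma 1 gives $GBF(\mathbf m^*)\ge R\ge(1-\eta)OPT$.

**Case 2: $\rho^*\le\gamma$.** Theorem 1 supplies a $3\eta$-optimal explanation.

**Case 3: $\rho^*>\gamma$ and $v^*\le\eta\gamma^2$.** We show that a single literal suffices. Let $\mu=\sum_{\alpha\in\mathbf x^*}p(\bar\alpha)$. Since $p^*\ge1/2$, we have $v^*\le\mu\le-\ln p^*\le2v^*$. Equation 3 gives $R\le2/\gamma$. By Bonferroni's inequality, Equation 2 and independence,

$$\sum_{\alpha\in\mathbf x^*}q(\bar\alpha)\le(1-q^*)+\frac{R\mu^2}{2}\le\rho^*v^*+4\eta\gamma v^*\le(1+4\eta)\rho^*\mu.$$

Hence some $\alpha\in\mathbf x^*$ has $\rho(\alpha)=q(\bar\alpha)/p(\bar\alpha)\le(1+4\eta)\rho^*$. It also has $r(\alpha)\ge q^*=p^*r(\mathbf x^*)\ge(1-\eta)r(\mathbf x^*)$. Its score is therefore at least $(1-5\eta)OPT$.

**Case 4: $q^*\ge\eta$, $\rho^*>\gamma$ and $v^*>\eta\gamma^2$.** By Equation 3, $r(\mathbf x^*)\ge\gamma R$, so $\mathbf x^*$ is $\delta$-dense. Moreover, $1-q^*=\rho^*v^*\ge\delta$. By Theorem 2, with probability at least $1-e^{-5}>0.99$, some run returns $\mathbf u$ with

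$$p(\mathbf u)\le p^*,\qquad q(\mathbf u)\ge(1-\delta)q^*,\qquad1-q(\mathbf u)\le(1+\delta)(1-q^*).$$

By Equation 1, its score is at least $(1-2\delta)OPT$. □

The target blanket decomposition supplies $\mathbf m^*$. Define the *blanket graph* as the moral graph with every target blanket completed to a clique.

**Corollary 4.** *Suppose that the targets are independent, and that a tree decomposition of the blanket graph is given whose bags have at most $W$ joint states each. Then an $\varepsilon$-optimal explanation can be found with probability at least $0.99$. The total time, including inference, is $(nd)^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in $W$ and the input size.*

*Proof.* Junction tree propagation answers each inference call in time polynomial in $W$ and the input size. Each blanket lies in a bag, so each factor of Equation 4 can be tabulated within such a bound. Max-product propagation on the decomposition restricted to the targets then finds $\mathbf m^*$. Apply Theorem 3. □

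In a two-layer network of target faults and observed findings, the blankets are the parent sets of the findings. The blanket graph is then simply the moral graph.

## 6. Limits of Approximation

We now examine the dependence on $\varepsilon$ and the independence assumption. Every network in this section has binary targets, polynomial-time inference and a known $\mathbf m^*$. The hardness therefore lies in the choice of the explanation. We call $X_j=1$ a *fault*.

### 6.1 Dependence on the Accuracy

**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm finds an $\varepsilon$-optimal explanation in time polynomial in the input size and $1/\varepsilon$. This holds even for polytrees with independent targets and a given $\mathbf m^*$.*

*Proof.* We reduce from Maximum Independent Set on a graph with $n$ vertices. Each vertex has a target $X_j$ whose prior odds of a fault are $t=n^{-4}$. One further target $Y$ has $p(Y=1)=(1+t)^n/10$.

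When $Y=1$, the likelihood is 1 for no faults, $3/4$ for one fault, $3/8$ for exactly two nonadjacent faults, and $1/8$ otherwise. When $Y=0$, it is the constant that makes $p(\mathbf e)=4/13$. This constant is $3/13+o(1)$.

A chain of auxiliary variables records the faults seen so far, with one extra state for more than two faults. This realizes the likelihood in a polytree of polynomial size. The instantiation $\mathbf m^*$ has $Y=1$ and no faults, and $R=13/4$.

An explanation containing a fault has posterior $o(1)$, so its score is at most $13/4+o(1)$ by Lemma 1. An explanation not containing $Y=1$ has likelihood at most $4/13+o(1)$, while its complement has likelihood at least $1/8$. Its score is at most $32/13+o(1)$.

The remaining explanations are $\mathbf x_U=\{Y=1\}\cup\{X_j=0:j\notin U\}$. Let $U$ have $u$ vertices and span $k$ edges. Then $p(\mathbf x_U)=s/10$ and $q(\mathbf x_U)=13z/40$, where

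$$s=(1+t)^u,\qquad z=1+\frac34ut+\left(\frac38\binom u2-\frac k4\right)t^2+O(n^3t^3).$$

Substituting into Equation 1 and expanding gives, uniformly in $U$,

$$GBF(\mathbf x_U)=\frac{13}3\left(1+\frac{10\,(1+3/s-4/z)}{40/z-13}\right)=\frac{13}3\left(1+\frac{10}{27}\Big(\frac{3u}4-k\Big)t^2+o(t^2)\right).$$

The quantity $3u/4-k$ is a multiple of $1/4$. Deleting an endpoint of an edge inside $U$ increases it, so its maximizers are exactly the maximum independent sets. For large $n$, any $(t^2/20)$-optimal explanation therefore yields one. □

### 6.2 Dependent Targets with Small Blankets

For a nonempty set $S$ of indices, let $\mathbf 0_S=\{X_j=0:j\in S\}$.

**Theorem 6.** *With dependent targets, approximating MRE within any constant factor is NP-hard. This holds even when the network is a tree, every target blanket is a single variable, and $\mathbf m^*$ is given.*

*Proof.* Minimum Hitting Set, which is equivalent to Set Cover, is NP-hard to approximate within any constant factor (Dinur & Steurer, 2014). Take an instance $F_1,\dots,F_m\subseteq\{1,\dots,n\}$. By duplicating elements, we may assume that every $F_i$ has at least two.

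An auxiliary root chooses the set of faults. It gives prior weight $n$ to the empty set, weight 1 to each singleton, and weight $n^3$ to each $F_i$. The targets are its deterministic children. Each target has its own evidence child, whose likelihood is $\lambda=1/(mn^3)$ for a fault and 1 otherwise. Thus $\mathbf m^*$ has no faults, and $R=O(mn^2)$.

The unnormalized posterior weights are $n$ for the empty set, $\lambda$ for each singleton, and at most $\lambda$ for all the $F_i$ together. So $\mathbf 0_S$ has posterior odds $\Theta(n/(\lambda|S|))$.

If $S$ is a hitting set, the prior odds against $\mathbf 0_S$ are $\Theta(mn^2)$, and

$$GBF(\mathbf 0_S)=\Theta\left(\frac{mn^3}{\lambda|S|}\right)=\Omega(mn^2/\lambda).$$

Otherwise those odds are $O(m)$, and the score is $O(mn/\lambda)$. An explanation containing a fault has posterior at most $1/2$, and hence score $O(mn^2)$. For large $n$, a constant-factor approximation must therefore return a hitting set whose size is within a constant factor of the minimum. □

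### 6.3 A Single Hidden Binary Cause

The preceding construction uses a hidden variable with many states. Two states already present an obstacle. Given nonempty sets $T_1,\dots,T_n$ covering $\{1,\dots,m\}$, *Minimum $k$-Union* asks for $k$ of them with the smallest union. Chlamtáč, Dinitz, and Makarychev (2017) approximate it within roughly $n^{1/4}$, and give conditional evidence that this exponent is optimal.

**Theorem 7.** *Consider networks of bounded treewidth whose targets are independent given one hidden binary variable, with $\mathbf m^*$ given. If MRE on these networks has a polynomial-time approximation within a constant factor $c$, then Minimum $k$-Union has one within $c+o(1)$.*

*Proof.* We may assume that $m$ is large. Put $\lambda=m^{-4}$, $a=m^{2-4k}$ and $t=\lambda^n/m^3$. The two hidden states have prior weights $a$ and 1. In the first there are no faults. In the second, each target independently equals 0 with probability $\lambda$. Hence

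$$p(\mathbf 0_S)=\frac{a+\lambda^{|S|}}{1+a}.$$

Give posterior weight 1 to the fault-free instantiation. For each element $i$, add weight $t$ to the instantiation with fault set $\{j:i\in T_j\}$. This posterior is obtained by making the likelihood proportional to weight divided by prior.

The likelihood is nonzero on at most $m+1$ instantiations. A chain of auxiliary variables that tracks their prefixes realizes it with polynomial size and bounded treewidth. Every full instantiation has prior at least $\lambda^n/2$, so $\mathbf m^*$ is fault-free and $R\le2/a$.

For $|S|\ge k$, Equation 1 gives

$$GBF(\mathbf 0_S)=\frac{1+o(1)}{a\,t\,\big|\bigcup_{j\in S}T_j\big|}\ge\frac{1-o(1)}{atm}.$$

For $|S|<k$, the score is $O(1/(atm^2))$. An explanation containing a fault has posterior at most $1/2$, and hence score at most $4/a=o(1/(atm))$. A $c$-approximate explanation is therefore some $\mathbf 0_S$ with $|S|\ge k$ whose union is within $c+o(1)$ of the minimum. Any $k$ members of $S$ form the required solution. □

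## 7. Discussions and Conclusions

For independent targets, approximating MRE to any fixed accuracy requires only polynomially many inference calls and one likelihood maximization. The target blankets of Zhu and Yuan (2016) help with that maximization. Theorem 6 shows that small blankets alone do not make the choice of an explanation easy.

The proof also describes how a nearly optimal explanation can be found in each situation. If the optimum is improbable given the evidence, the maximum-likelihood instantiation is almost as good. If the evidence removes nearly all doubt about the optimum, submodular minimization suffices. Otherwise the optimum is either nearly matched by one literal or dense enough to be located from posterior samples.

These results are theoretical, and we report no experiments. The submodular search is deterministic, and its polynomial degree does not depend on $\varepsilon$. The exponent of the sampling search is far too large for direct use. The scheme also does not cover arbitrarily chosen internal targets, such as those in the experiments of Zhu and Yuan, since these are usually dependent.

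Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 5 excludes a running time polynomial in $1/\varepsilon$. It remains open whether independent targets admit a running time of the form $F(\varepsilon)$ times a fixed polynomial, and whether the sampling search can be made deterministic.
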